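# Open-Loop Instability Raises the Sample Exponent of Receding-Horizon Policy Gradient for Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hu and Başar proposed receding-horizon policy gradient (RHPG) for learning the Kalman filter from two-point cost evaluations. They stated a sample complexity of $\tilde O(\epsilon^{-2})$ whether or not the plant is open-loop stable. We show that this rate fails for unstable plants and determine the rate that replaces it. Under their assumptions, for an invertible and unstable state matrix $A$, the exponent is
$$2+\frac{\log\rho(A)}{\log\big(1/\rho(A-L^*C)\big)},$$
where $L^*$ is the Kalman gain. The lower bound covers every horizon and every update that combines the oracle's answers linearly with coefficients fixed before the stage, including momentum, averaging and natural gradient. It assumes that the last stage has bounded optimal cost and starts at a random point of a suitable ball. A variant for the vanilla update covers zero and warm starts. Under a controllability condition, or with noise injection, vanilla RHPG matches the bound up to a constant factor, and learned anisotropic perturbations restore the rate $O(\epsilon^{-2})$. The exponent is about $2.72$ and $3.01$ on the two original examples, and it is unbounded among two-state plants.

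## 1. Introduction

The sample complexity of policy gradient (PG) methods is well studied for state-feedback control [3, 4]. Filtering is harder because the policy is itself a dynamical system. For example, the global convergence result of [5] needs a known, open-loop stable model. Zhang, Hu and Başar [1] introduced RHPG, which learns a time-varying filter one step at a time by solving quadratic subproblems. They state that $\tilde O(\epsilon^{-2})$ calls to a two-point oracle give a filter within $\epsilon$ of the Kalman filter (KF), without open-loop stability. The extended version [2] adds warm starts and noise injection and states the same bound.

The closest scrutiny of this framework is by Moghaddam, Olshevsky and Gharesifard [6]. For the linear-quadratic regulator, they found that the error propagation analysis of [7] hides a system-dependent exponent, and they recovered $\tilde O(\epsilon^{-2})$ with a sharper analysis. In zeroth-order optimization, [8] gives minimax lower bounds over classes of convex functions, [9] gives a worst-case lower bound for constant stepsizes under interpolation, and [10] characterizes mean-square stability of two-point methods. We know of no earlier lower bound for RHPG in filtering.

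In this work, we show that for filtering the system-dependent exponent belongs to the algorithm, so no sharper analysis can remove it. The horizon must be long enough for the Riccati recursion to converge. Meanwhile the plant runs in open loop, and its state grows by a power of $1/\epsilon$. An isotropic perturbation carries noise of that size into every coordinate of the gradient estimate, including the direction that determines the gain, where the curvature stays bounded.

We turn this mechanism into a lower bound for each individual plant and any fixed success probability. It applies to all linear update rules under the conditions of Theorem 4.1, even if they are tuned with full knowledge of the plant. Theorem 4.2 treats the initializations and stepsizes of [1, 2]. Theorem 4.3 gives a matching upper bound under a nondegeneracy condition. Within this setting, the rate $\tilde O(\epsilon^{-2})$ holds exactly when $\rho(A)\le1$.

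The lower bound concerns a class of algorithms and is not information-theoretic. Proposition 4.4 escapes it by adapting the perturbations to the Hessian. That idea appears in [11], and [12] observes that preconditioning the perturbation can succeed where preconditioning the step does not.

### A. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. Measuring accuracy in the spectral norm changes only constants. The spectral radius is $\rho(\cdot)$, the semidefinite order is $\preceq$, and $e_i$ is a coordinate vector. Constants in $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ depend only on the system data and on the fixed parameters $p,b$ below. They never depend on $\epsilon$, the horizon, the earlier filters or the update rule. We put $\ell=\log(1/\epsilon)$.

## 2. Preliminaries

### A. Infinite-Horizon Kalman Filtering

The plant is
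$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(\bar x_0,X_0)$, $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,V)$ are independent. Define
$$L(\Sigma)=A\Sigma C^\top(V+C\Sigma C^\top)^{-1},\qquad \mathrm{Ric}(\Sigma)=(A-L(\Sigma)C)\Sigma A^\top+W .$$
Let $\Sigma^*$ be the positive definite fixed point of $\mathrm{Ric}$, and put $L^*=L(\Sigma^*)$ and $F=A-L^*C$. The following assumption stands throughout.

**Assumption 2.1.** $W,V\succ0$, the pair $(C,A)$ is observable, $X_0\succ\Sigma^*$, and $A$ is invertible.

Only invertibility is additional to [1]. It holds for every sampled continuous-time plant. It makes $F=A(I+\Sigma^*C^\top V^{-1}C)^{-1}$ invertible, so $0<\rho(F)<1$.

A filter is a matrix $\Theta=[A_L\ B_L]\in\mathbb R^{n\times k}$, with $k=n+m$, acting by $\hat x_{t+1}=A_L\hat x_t+B_Ly_t$. It has $d=nk$ entries. The target is $\Theta^*=[F\ L^*]$.

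### B. Finite-Horizon Kalman Filtering

Let $\Sigma_0=X_0$ and $\Sigma_{t+1}=\mathrm{Ric}(\Sigma_t)$. Put $L_t=L(\Sigma_t)$, $F_t=A-L_tC$ and $\Theta_t^*=[F_t\ L_t]$. The predictor $\check x_t=\mathbb E[x_t\mid y_0,\dots,y_{t-1}]$ has error covariance $\Sigma_t$ and satisfies $\check x_{t+1}=F_t\check x_t+L_ty_t$. The next lemma collects classical properties of this recursion (cf. [13, 14]). A proof is included in §A of the appendix.

**Lemma 2.2.** For all $t\ge s\ge0$ and some constant $c>0$,
$$\Sigma_t-\Sigma^*\succeq cF^t(F^t)^\top,\qquad\|\Theta^*_t-\Theta^*\|\lesssim\|F^t\|^2,\qquad\|F_{t-1}\cdots F_s\|\lesssim\|F^{t-s}\|.$$

Our bounds are expressed through
$$h_\epsilon=\min\{h:\|F^h\|^2\le\epsilon\},\qquad\psi_h=\sum_{t=0}^h\|A^t\|^2,\qquad\mathsf T(\epsilon)=\frac{\psi_{h_\epsilon}}{\epsilon^2}.$$
Let $j_A$ be the largest size of a Jordan block of $A$ at an eigenvalue of maximal modulus, and define $j_F$ likewise. Then $\|A^t\|\asymp t^{j_A-1}\rho(A)^t$ for $t\geq 1$, the same holds for $F$, and $\|F^{h_\epsilon}\|^2\asymp\epsilon$. With $\gamma=\log\rho(A)/\log(1/\rho(F))$, substitution gives, as $\epsilon\to0$,
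$$\mathsf T(\epsilon)\asymp\begin{cases}\epsilon^{-2},&\rho(A)<1,\\ \epsilon^{-2}\ell^{\,2j_A-1},&\rho(A)=1,\\ \epsilon^{-2-\gamma}\,\ell^{\,2(j_A-1)+2\gamma(j_F-1)},&\rho(A)>1.\end{cases}\tag{2.1}$$
If $\|F^h\|^2\lesssim\epsilon$, submultiplicativity gives $h_\epsilon\le h+O(1)$. Since $\psi_{h+1}\lesssim\psi_h$, we also have
$$\|F^h\|^2\lesssim\epsilon\quad\Longrightarrow\quad\psi_h\gtrsim\psi_{h_\epsilon}.\tag{2.2}$$

## 3. Receding-Horizon Policy Gradient

### A. Subproblems and Oracle

At stage $h$, RHPG freezes the filters $\Theta^{(0)},\dots,\Theta^{(h-1)}$ found earlier and runs them from $\hat x_0=\bar x_0$ to obtain $\hat x_h$. To treat [1] and [2] together, let $\theta\sim\mathcal N(0,\Xi)$ be an independent vector added to both $x_h$ and $\hat x_h$. The choice $\Xi=0$ gives [1], and $\Xi\succ0$ is the noise injection of [2]. We count $\Xi$ among the system data. Put
$$z=\begin{bmatrix}\hat x_h+\theta\\ y_h+C\theta\end{bmatrix},\qquad x^+=A(x_h+\theta)+w_h,\qquad H_h=\mathbb E[zz^\top].$$
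Up to terms that do not involve $\Theta$, the stage objective is
$$J_h(\Theta)=\mathbb E\|x^+-\Theta z\|^2.$$
The stage returns an approximate minimizer $\Theta^{(h)}$. The output of RHPG is the filter returned by the last stage.

One oracle call draws a fresh pair $(z,x^+)$ and an independent $U$, uniform on the unit sphere of $\mathbb R^{n\times k}$. For a smoothing radius $\tau$, it returns
$$g=\frac d{2\tau}\Big(\|x^+-(\Theta+\tau U)z\|^2-\|x^+-(\Theta-\tau U)z\|^2\Big)U=2d\,\big[(\Theta z-x^+)^\top Uz\big]\,U.\tag{3.1}$$
This is Algorithm 2 of [1]. Its answer does not depend on $\tau$.

### B. Linear Update Rules

The following class is modeled on the oblivious methods of [15].

**Definition 3.1.** A *linear method* with $T$ calls is a family of linear maps $\mathcal P_{ij}$ on $\mathbb R^{n\times k}$, $1\le j\le i\le T$. The maps are fixed before the stage and do not depend on the initial point $\Theta_0$. The method computes
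$$\Theta_i=\Theta_0-\sum_{j=1}^i\mathcal P_{ij}(g_j),$$
where $g_j$ is the oracle's answer at $\Theta_{j-1}$, and returns $\Theta_T$.

Vanilla PG, $\Theta_j=\Theta_{j-1}-\eta_jg_j$, is the case $\mathcal P_{ij}=\eta_j\,\mathrm{Id}$. The class also contains mini-batching, momentum, iterate averaging, and preconditioning by arbitrary matrices, including natural PG with the exact Hessian. The maps may depend on the plant, on $\epsilon$, and on everything seen in earlier stages. Projection, clipping, Adam and data-dependent stopping within a stage are outside the class.

### C. Conditioning of an Accurate Subproblem

**Theorem 3.2.** For every $h$ and all earlier filters, $\operatorname{Tr}H_h\gtrsim\psi_h$. Moreover, there is a constant $\bar\delta>0$ such that, if $J_h$ has a minimizer within $\delta\le\bar\delta$ of $\Theta^*$, then
$$\|F^h\|^2\lesssim\delta\qquad\text{and}\qquad\lambda_{\min}(H_h)\lesssim1 .$$

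The proof is in §B. The theorem shows that no choice of earlier filters can shorten the horizon by more than a constant. It also shows that, for an unstable plant, every subproblem with small bias is badly conditioned. In particular, the smoothness constant in Fact 4.1 of [1] grows exponentially with the horizon.

## 4. Convergence and Sample Complexity

A lower bound for one plant must exclude a method that starts at $\Theta^*$ and does nothing. We do this by drawing the initial point of the last stage from a ball, independently of the oracle's samples.

**Theorem 4.1.** Fix $p\in(0,1)$ and $b\ge1$, and put $K=4d/p$. There are $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Take any $h\ge0$ and any earlier filters with $\min J_h\le b$. Let $\Theta_0$ be uniform on a ball of radius $r\ge K\epsilon$ whose center is within $br$ of $\Theta^*$. Then every linear method with
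$$\mathbb P\big(\|\Theta_T-\Theta^*\|\le\epsilon\big)\ge p$$
makes $T\ge c\,\mathsf T(\epsilon)$ calls.

The proof is in §C. With $b$ chosen large enough, the ball may be any fixed ball about the origin, however small. So the theorem applies to every linear method that is guaranteed to work from all initial points near zero. The ball may also have radius $K\epsilon$ and center $\Theta^*$. Thus even reducing the error from $K\epsilon$ to $\epsilon$ costs $\Omega(\mathsf T(\epsilon))$ calls.

The condition $\min J_h\le b$ holds whenever the earlier filters keep the estimation error bounded. If $C$ has full column rank, it holds for all earlier filters, because $J_h([0\ \ AC^\dagger])=\mathbb E\|w_h-AC^\dagger v_h\|^2$.

For vanilla PG we can also fix the initial point.

**Theorem 4.2.** Fix $p\in(0,1)$ and $b\ge1$. There are $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Take any $h$ and any earlier filters such that either

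1. $J_h$ has a minimizer within $b\epsilon$ of $\Theta^*$; or
2. $\|F^h\|^2\le b\epsilon$, and $A$ has fewer than $m$ eigenvalues of modulus at least one, counted with multiplicity.

Run vanilla PG from any fixed $\Theta_0$, with predetermined stepsizes satisfying $\sum_{j\le T}|\eta_j|\ge1/b$. If $\mathbb P(\|\Theta_T-\Theta^*\|\le\epsilon)\ge p$, then $T\ge c\,\mathsf T(\epsilon)$.

This is also proved in §C. Both theorems apply to a complete run of RHPG by conditioning on the earlier stages.

Proposition 4.3 and Theorem 3.3 of [1] together assert that, with high probability, the output is within $O(\epsilon)$ of both $\Theta^*$ and the last minimizer. That event implies condition 1. The stepsizes $\eta_j\asymp1/j$ of [1] meet the stepsize condition, and so does the choice $\eta_j\asymp\epsilon^2$, $T\gtrsim\epsilon^{-2}$ of [2]. Hence these assertions cannot hold with $\tilde O(\epsilon^{-2})$ calls for any plant that satisfies Assumption 2.1 and has $\rho(A)>1$.

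We next show that $\mathsf T(\epsilon)$ is attained.

**Theorem 4.3.** Suppose that $(A,L^*)$ is controllable or that $\Xi\succ0$. Fix $p\in(0,1)$ and $b\ge1$. For all small $\epsilon$, there are a horizon, iteration counts and predetermined stepsizes with the following property. Vanilla RHPG, started in each stage at any point of norm at most $b$, makes $O(\mathsf T(\epsilon))$ calls in total and returns a filter within $\epsilon$ of $\Theta^*$ with probability at least $p$.

The proof is in §D. As in [1], the schedule depends on constants of the plant. For small $\epsilon$, the returned $A_L$ is stable by continuity. The error analysis covers both blocks of $\Theta$ and does not assume $A_L=A-B_LC$. For stable plants, it also removes the logarithmic factors in $\epsilon$ from the bound of [1].

Finally, the same simulator supports a faster method if the perturbations are reshaped.

**Proposition 4.4.** In the setting of Theorem 4.3, allow perturbations $U\Gamma$ in place of $U$, where the learner chooses $\Gamma\in\mathbb R^{k\times k}$ from earlier oracle answers. Then $O(\epsilon^{-2})$ calls suffice in total, whatever the value of $\rho(A)$.

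The proof is in §E.

## 5. Examples

In each example below, $C$ has full column rank. Hence $\min J_h\lesssim1$ for all earlier filters, and $L^*$ has rank $n$, so $(A,L^*)$ is controllable. Theorems 4.1 and 4.3 both apply.

*The two examples of [1].* The scalar example has $A=2$, $C=W=V=1$, $\bar x_0=1$ and $X_0=5$. Here $\Sigma^*=2+\sqrt5$ and $F=(3-\sqrt5)/2$, so $2+\gamma\approx2.72$. The vector example has $\rho(A)\approx10.099$ and $\rho(F)\approx0.101$, so $2+\gamma\approx3.01$. The experiments in [1] end each stage by testing the distance to the true minimizer. That rule is outside Definition 3.1, so those experiments do not conflict with our bounds.

*A direct counterexample to the end-to-end claim.* Duplicate the sensor in the scalar example by taking $C=[1\ 1]^\top$ and $V=2I$. Then $\Sigma^*$, $F$ and $\gamma$ are unchanged. With the horizon prescribed by Theorem 3.1 of [1], condition 2 of Theorem 4.2 holds whatever happens in the earlier stages. Now run Algorithm 1 of [1] with zero initialization, stepsizes $\eta_j\asymp1/j$ and $O(\epsilon^{-2.7})$ calls. Since $p$ in Theorem 4.2 is arbitrary, its probability of returning an $\epsilon$-accurate filter tends to zero.

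*Arbitrarily large exponents.* For $0<s\le1$, let
$$A=\operatorname{diag}(2,1),\qquad C=V=I,\qquad W=\operatorname{diag}\Big(1,\frac{s^2}{1+s}\Big),\qquad X_0=5I.$$
Then $\Sigma^*=\operatorname{diag}(2+\sqrt5,s)$ and $\rho(F)=1/(1+s)$. The exponent is $2+\log2/\log(1+s)$. It is about $9.27$ at $s=0.1$ and tends to infinity as $s\to0$. The second mode forces a long horizon, during which the first mode grows.

## 6. Discussion and Future Directions

In the regulator problem, each RHPG subproblem starts from a freshly sampled state [6, 7]. In filtering, each subproblem inherits the state of an uncontrolled plant. This is why the improved analysis of [6] cannot carry over to the filtering algorithm.

Theorem 4.1 and Proposition 4.4 also separate two uses of curvature. Knowing the exact Hessian cannot improve the exponent if it is used only to precondition the updates. A constant-factor estimate of it removes $\gamma$ if it is used to shape the perturbations.

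We have not determined the dependence on dimension or confidence level. Singular $A$, and nonlinear updates such as normalized gradients, are also left open.

## 7. Conclusion

Under the conditions of Theorems 4.1 and 4.3, RHPG with isotropic two-point estimates and linear updates has sample complexity $\Theta(\mathsf T(\epsilon))$, given explicitly by (2.1). The rate $\tilde O(\epsilon^{-2})$ holds when $\rho(A)\le1$. When $\rho(A)>1$ the exponent is $2+\gamma$, and reshaping the perturbations brings it back to $2$.

## Appendix

A scalar Gaussian $\zeta$ of any mean satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. By Cauchy–Schwarz, Gaussian vectors $\xi,z$ therefore satisfy
$$\mathbb E\big[\|\xi\|^2\|z\|^2\big]\le3\,\mathbb E\|\xi\|^2\,\mathbb E\|z\|^2.\tag{G}$$
We also use $\mathbb E[\langle X,U\rangle\langle Y,U\rangle]=\langle X,Y\rangle/d$ for fixed matrices $X,Y$.

### A. Proof of Lemma 2.2

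Let $\Delta_t=\Sigma_t-\Sigma^*$, $S=V+C\Sigma^*C^\top$ and $G=C^\top S^{-1}C$. We use two standard identities ([13]; see Appendix A of [1]):
$$\Delta_{t+1}=F\big[\Delta_t-\Delta_tC^\top(S+C\Delta_tC^\top)^{-1}C\Delta_t\big]F^\top,\qquad L_t-L^*=F\Delta_tC^\top(S+C\Delta_tC^\top)^{-1}.$$
Since $\Delta_0\succ0$ and $F$ is invertible, they give
$$\Delta_{t+1}=F(\Delta_t^{-1}+G)^{-1}F^\top=F_t\Delta_tF^\top\succ0.$$
Put $G_j=\sum_{i<j}(F^i)^\top GF^i$. These matrices are bounded because $\rho(F)<1$. Induction on $j$ gives
$$\Delta_{s+j}=F^j(\Delta_s^{-1}+G_j)^{-1}(F^j)^\top=F_{s+j-1}\cdots F_s\,\Delta_s(F^j)^\top.$$
Taking $s=0$ proves the first claim and shows $\|\Delta_t\|\lesssim\|F^t\|^2$. The identity for $L_t-L^*$ then proves the second claim.

Comparing the two expressions for $\Delta_{s+j}$ gives $F_{s+j-1}\cdots F_s=F^j(I+\Delta_sG_j)^{-1}$. The last factor is bounded, since $(I+XY)^{-1}$ is continuous on pairs of positive semidefinite matrices and $(\Delta_s,G_j)$ stays in a compact set of such pairs. ∎

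### B. Proof of Theorem 3.2

Both $(C,A)$ and $(C,F)$ are observable. For $X\in\{A,F\}$ we therefore have
$$\|X^t\|\lesssim\sum_{s<n}\|CX^sX^t\|\lesssim\|CX^t\|.\tag{B.1}$$
Since $X_0,W\succ0$, this yields
$$\operatorname{Tr}H_h\ge\operatorname{Tr}\big(C\operatorname{Cov}(x_h)C^\top\big)\gtrsim\sum_{t\le h}\|CA^t\|^2\gtrsim\psi_h.$$

Write $x=x_h+\theta$, $\hat x=\hat x_h+\theta$ and $y=Cx+v_h$, so that $z=(\hat x,y)$. Let $\Pi$ minimize $\mathbb E\|x-\Pi\hat x\|^2$, and let $P$ be the second-moment matrix of $x-\Pi\hat x$. The vector $\Pi\hat x$ is a function of $(y_0,\dots,y_{h-1},\theta)$. The conditional covariance of $x$ given these variables is $\Sigma_h$. Hence $P\succeq\Sigma_h$.

Put $\iota=y-C\Pi\hat x=C(x-\Pi\hat x)+v_h$. The normal equations for $\Pi$ give
$$\mathbb E[\hat x\iota^\top]=0,\qquad\mathbb E[\iota\iota^\top]=S_P:=V+CPC^\top,\qquad\mathbb E[x^+\iota^\top]=APC^\top.$$
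Since $\Theta z=(A_L+B_LC\Pi)\hat x+B_L\iota$, every minimizer of $J_h$ has $B_L=APC^\top S_P^{-1}$. Consequently
$$CA^{-1}(B_L-L^*)=V(S^{-1}-S_P^{-1}).$$
If a minimizer is within $\delta$ of $\Theta^*$, then $\|S_P^{-1}-S^{-1}\|\lesssim\delta$. For $\delta$ below a constant $\bar\delta$, this implies $\|S_P-S\|\lesssim\delta$. On the other hand, Lemma 2.2 and (B.1) give
$$\operatorname{Tr}(S_P-S)\ge\operatorname{Tr}(C\Delta_hC^\top)\gtrsim\|CF^h\|^2\gtrsim\|F^h\|^2.$$
Hence $\|F^h\|^2\lesssim\delta$.

Finally, the first coordinate of $\iota$ equals $u^\top z$ for a vector $u$ that has an entry equal to one. Thus $\lambda_{\min}(H_h)\le\|S_P\|\lesssim1$. ∎

### C. Proofs of Theorems 4.1 and 4.2

Fix the stage, the earlier filters and the linear method, and write $H=H_h$. Let $(z_j,x_j^+,U_j)$ be the sample used by call $j$. Let $\mathcal F_j$ be generated by samples $j,\dots,T$, with $\mathcal F_{T+1}$ trivial.

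For a matrix $\Lambda$ with $\|\Lambda\|=1$, set $\Lambda_T=\Lambda$. For $j=T,\dots,1$, define
$$q_j=2d\sum_{i=j}^T\mathcal P_{ij}^*(\Lambda_i),\qquad a_j=\langle q_j,U_j\rangle,\qquad\Lambda_{j-1}=-a_jU_jz_jz_j^\top,$$
where $*$ denotes the adjoint. The matrix $q_j$ is a function of $(z_i,U_i)_{i>j}$ alone. In particular, it is $\mathcal F_{j+1}$-measurable and does not depend on $\Theta_0$.

Put $Z_i=\Theta_i-\Theta_0$. Definition 3.1 and (3.1) give
$$\sum_{i=1}^T\langle\Lambda_i,Z_i\rangle=-\sum_{j=1}^Ta_j(\Theta_{j-1}z_j-x_j^+)^\top U_jz_j.$$
Since $Z_0=0$, the left side also equals $\langle\Lambda,Z_T\rangle-\sum_ja_j(Z_{j-1}z_j)^\top U_jz_j$. Cancelling the terms in $Z_{j-1}$ leaves
$$\langle\Lambda,\Theta_T-\Theta_0\rangle=\sum_{j=1}^Ta_j\,(x_j^+-\Theta_0z_j)^\top U_jz_j.\tag{C.1}$$
The next lemma shows that an accurate output forces the weights $q_j$ to be small.

**Lemma C.1.** Fix $\Lambda$ and $\beta\in(0,1)$. Let $\xi$ be a fixed linear function of $(z,x^+)$ with values in $\mathbb R^n$, and let $\xi_j$ be its value on sample $j$. Let $\Theta_0$ be independent of the samples. There is $c_\beta$, depending only on $\beta,n,m,W$, such that outside an event of probability at most $\beta$, the inequality $\|\Theta_T-\Theta^*\|\le\epsilon$ implies
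$$\bar q:=\sum_j\|q_j\|\le c_\beta\,\epsilon\sqrt{T/\operatorname{Tr}H}\tag{C.2}$$
and
$$\max_l\Big|\sum_{j\ge l}a_j\xi_j^\top U_jz_j\Big|\le\bar q\,\big\|\mathbb E[\xi z^\top]\big\|+c_\beta\,\epsilon\sqrt{\mathbb E\|\xi\|^2}.\tag{C.3}$$

*Proof.* Put
$$Y_j=a_j^2\|U_jz_j\|^2,\qquad\alpha_j=\|q_j\|^2\operatorname{Tr}H,\qquad s=\frac{16\epsilon^2}{\beta^2\lambda_{\min}(W)}.$$
We discard four events, each of probability at most $\beta/4$.

*Step 1: accuracy bounds $\sum_jY_j$.* Each $x_j^+$ contains its own additive copy of $w_h$, independent of all other variables. Condition on everything except these copies. The $a_j$ are then fixed. By (C.1), $\langle\Lambda,\Theta_T\rangle$ is Gaussian with variance at least $\lambda_{\min}(W)\sum_jY_j$. If $\sum_jY_j>s$, it falls in a given interval of length $2\epsilon$ with probability at most $\epsilon/\sqrt{\lambda_{\min}(W)s}=\beta/4$. After discarding this first event, accuracy implies $\sum_jY_j\le s$.

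*Step 2: a small-ball estimate.* There is $t_0>0$, depending only on $\beta,n,m$, such that
$$\mathbb P(Y_j<t_0\alpha_j\mid\mathcal F_{j+1})\le\beta/4.\tag{C.4}$$
This is trivial when $q_j=0$. Otherwise,
$$\frac{Y_j}{\alpha_j}=\frac{\langle q_j,U_j\rangle^2}{\|q_j\|^2}\cdot\frac{\|U_jz_j\|^2}{\|z_j\|^2}\cdot\frac{\|z_j\|^2}{\operatorname{Tr}H}.$$
By rotation invariance, each of the first two factors has a conditional law that depends only on $n,m$ and has no atom at zero.

For the third factor, some coordinate of $z$ has second moment at least $\operatorname{Tr}H/k$. A Gaussian $\zeta$ with $\mathbb E\zeta^2=1$ satisfies $\mathbb P(|\zeta|\le t)\le2t$ for $t\le1/4$. Indeed, either its standard deviation is at least $1/2$ or its mean has modulus at least $\sqrt3/2$, and in both cases its density on $[-1/4,1/4]$ is at most one. A union bound over the three factors proves (C.4).

*Step 3: bounding $\sum_j\alpha_j$.* Let $j^*$ be the largest index with $\alpha_j>s/t_0$, if there is one. The event $\{j^*=j\}$ belongs to $\mathcal F_{j+1}$. By (C.4), the probability that $j^*$ exists and $Y_{j^*}\le s$ is at most $\beta/4$. Discard this second event.

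Let $I_j$ be the indicator of $\{\sum_{i>j}Y_i\le s,\ \alpha_j\le s/t_0\}$, which belongs to $\mathcal F_{j+1}$. By (C.4),
$$\mathbb E\big[I_j\min(Y_j,s)\mid\mathcal F_{j+1}\big]\ge t_0I_j\alpha_j/2.$$
Considering the smallest $j$ with $I_j=1$ shows that $\sum_jI_j\min(Y_j,s)\le2s$. Hence $\mathbb E\sum_jI_j\alpha_j\le4s/t_0$. By Markov's inequality, $\sum_jI_j\alpha_j\le s':=16s/(\beta t_0)$ outside a third event.

On what remains, accuracy implies that every $I_j$ equals one. So $\sum_j\alpha_j\le s'$, and Cauchy–Schwarz gives (C.2).

*Step 4: the martingale part.* The variables
$$\mathbf 1\Big\{\sum_{i\ge j}\alpha_i\le s'\Big\}\Big(a_j\xi_j^\top U_jz_j-\tfrac1d\big\langle q_j,\mathbb E[\xi z^\top]\big\rangle\Big),\qquad j=T,\dots,1,$$
are martingale differences in this order. By (G), the conditional variance of each is at most $3\alpha_j\mathbb E\|\xi\|^2$ times its indicator. The variances therefore sum to at most $3s'\mathbb E\|\xi\|^2$. By the maximal inequality, outside a fourth event all partial sums have modulus at most $(12s'\mathbb E\|\xi\|^2/\beta)^{1/2}$. When $\sum_j\alpha_j\le s'$, all the indicators equal one, and (C.3) follows. ∎

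**Proof of Theorem 4.1.** Let $\tilde\Theta$ minimize $J_h$. By (C.1),
$$\Theta_T-\tilde\Theta=\mathcal M(\Theta_0-\tilde\Theta)+\nu.\tag{C.5}$$
Here the linear map $\mathcal M$ and the matrix $\nu$ depend only on the samples, and they satisfy
$$\langle\Lambda,X-\mathcal M(X)\rangle=\sum_ja_j(Xz_j)^\top U_jz_j,\qquad\langle\Lambda,\nu\rangle=\sum_ja_j(x_j^+-\tilde\Theta z_j)^\top U_jz_j.\tag{C.6}$$

*The method must contract.* Put $\kappa=K\epsilon/(2r)\le1/2$. Write $\Theta_0=\Theta_c+rZ$, where $Z$ is uniform on the unit ball. Condition on the samples, and suppose that the operator norm of $\mathcal M$ exceeds $\kappa$. Accuracy then confines the component of $Z$ along a top right singular vector of $\mathcal M$ to an interval of length at most $2\epsilon/(r\kappa)=4/K$.

This component has density at most $d/2$, because the ball contains the double cone over its equatorial section. So the conditional probability of accuracy is at most $2d/K=p/2$. It follows that the event
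$$\mathcal A=\{\|\Theta_T-\Theta^*\|\le\epsilon,\ \|\mathcal M\|_{\rm op}\le\kappa\}$$
has probability at least $p/2$.

*The subproblem must have small bias.* Take $\xi=x^+-\tilde\Theta z$. Then $\mathbb E[\xi z^\top]=0$ and $\mathbb E\|\xi\|^2\le b$. Apply Lemma C.1 with $\beta=p/(4d)$ to each $\Lambda$ in an orthonormal basis. By (C.3) and (C.6), some outcome in $\mathcal A$ has $\|\nu\|\lesssim\epsilon$. At this outcome, (C.5) gives
$$\|\Theta^*-\tilde\Theta\|\le\epsilon+\kappa(b+1)r+\tfrac12\|\Theta^*-\tilde\Theta\|+\|\nu\|.$$
Hence the deterministic quantity $\|\Theta^*-\tilde\Theta\|$ is $O(\epsilon)$. For small $\epsilon$, Theorem 3.2 and (2.2) now give
$$\operatorname{Tr}H\gtrsim\psi_{h_\epsilon},\qquad\lambda:=\lambda_{\min}(H)\lesssim1.\tag{C.7}$$

*Contraction in the flattest direction is costly.* Let $u$ be a unit eigenvector of $H$ for $\lambda$. Take $\Lambda=e_1u^\top$ and $\xi=\Lambda z$, so that $\|\mathbb E[\xi z^\top]\|=\mathbb E\|\xi\|^2=\lambda$. Apply Lemma C.1 with $\beta=p/4$. At some outcome in $\mathcal A$, both (C.2) and
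$$\tfrac12\le\langle\Lambda,\Lambda-\mathcal M(\Lambda)\rangle\le\lambda\bar q+c_\beta\,\epsilon\sqrt\lambda$$
hold. For small $\epsilon$, this forces $\bar q\gtrsim1$. Then (C.2) and (C.7) give $T\gtrsim\operatorname{Tr}H/\epsilon^2\gtrsim\mathsf T(\epsilon)$. ∎

**Proof of Theorem 4.2.** We first check (C.7). Under condition 1, it follows from Theorem 3.2 and (2.2). Under condition 2, those two results give the trace bound.

For the eigenvalue bound under condition 2, let $E$ be the spectral subspace of $A$ for the eigenvalues of modulus at least one. Since $\dim E<m$, some unit vector $v\in\mathbb R^m$ is orthogonal to $CE$. Then $v^\top CA^t$ decays exponentially. Hence $v^\top(y_h+C\theta)$ has bounded second moment, and $\lambda\lesssim1$.

Choose $\Lambda=e_1u^\top$ and $\xi=\Lambda z$ as above, and apply Lemma C.1 with $\beta=p/2$. Fix an outcome at which (C.2) and (C.3) hold. For vanilla PG, $q_j=2d\eta_j\sum_{i\ge j}\Lambda_i$, and
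$$\Big\langle\Lambda,\sum_{i\ge j}\Lambda_i\Big\rangle=1-\sum_{i>j}a_i\xi_i^\top U_iz_i\ge1-\lambda\bar q-c_\beta\,\epsilon\sqrt\lambda.$$
Let $\epsilon$ be so small that the last term is at most $1/4$. If $\lambda\bar q\ge1/4$, then $\bar q\gtrsim1$. Otherwise $\|q_j\|\ge d|\eta_j|$ for all $j$, so $\bar q\ge d/b$. In both cases, (C.2) and (C.7) give $T\gtrsim\mathsf T(\epsilon)$. ∎

### D. Proof of Theorem 4.3

We first analyze one stage. For any jointly Gaussian pair $(z,x^+)$, write $J$ for the objective, $H=\mathbb E[zz^\top]$, and $\mathcal E(\Theta)=J(\Theta)-\min J$.

**Lemma D.1.** Suppose that $\operatorname{Tr}H\le\Psi$, $\min J\le\bar J$ and $\mathcal E(\Theta_0)\le\phi_0$, where $\Psi,\bar J,\phi_0\ge1$ and $\bar J\lesssim1$. Let $\delta\in(0,1]$. Vanilla PG has predetermined stepsizes that achieve the following.

1. If $H\succeq\mu I$ for a constant $\mu>0$, then $\mathbb E\,\mathcal E(\Theta_T)\le\delta$ with $T\lesssim\Psi(\log\phi_0+1/\delta)$.
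2. If $\Psi,\phi_0\lesssim1$, then with $T=\lceil\delta^{-2}\rceil$ we have $\mathbb E\,\mathcal E(\Theta_T)\lesssim\delta+\mathcal E(\Theta')$ whenever $\|\Theta'-\Theta_0\|\lesssim1$. Here $H$ may be singular.

*Proof.* Let $\tilde\Theta$ be a minimizer. At a fixed query $\Theta$, (3.1) and (G) give
$$\mathbb Eg=2(\Theta-\tilde\Theta)H,\qquad\mathbb E\|g\|^2\le12d\Psi J(\Theta).\tag{D.1}$$
Let $(u_i)$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$. Put $f_{i,j}=\lambda_i\mathbb E\|(\Theta_j-\tilde\Theta)u_i\|^2$, so that $\mathbb E\,\mathcal E(\Theta_j)=\sum_if_{i,j}$. Take $\eta_j=t_j\bar\eta$, with $\bar\eta=1/(12dk\Psi\bar J)$ and $t_j\in(0,1]$. Then $4\eta_j\lambda_i\le1$. Expanding one update and using (D.1) gives
$$f_{i,j}\le(1-4\eta_j\lambda_i)f_{i,j-1}+\eta_j\lambda_it_j\big(1+\max_lf_{l,j-1}\big).\tag{D.2}$$

For part 1, set $t_j=\min(1,\phi_{j-1})$ and $\phi_j=(1-2\mu\eta_j)\phi_{j-1}$. Since $t_j(1+\phi_{j-1})\le2\phi_{j-1}$, induction in (D.2) gives $f_{i,j}\le\phi_j$. The sequence $\phi_j$ is at most one after $\lceil\log\phi_0/(2\mu\bar\eta)\rceil$ steps. From then on, $1/\phi_j\ge1/\phi_{j-1}+2\mu\bar\eta$. So $k\phi_T\le\delta$ after the stated number of steps.

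For part 2, set $t_j=\delta$. Induction gives $f_{i,j}\le\phi_0$, and then (D.2) gives
$$f_{i,T}\le e^{-4\delta\bar\eta\lambda_iT}f_{i,0}+\delta\phi_0/2.$$
Now use $f_{i,0}\le2\lambda_i\|\Theta_0-\Theta'\|^2+2\mathcal E(\Theta')$ and $\lambda_ie^{-4\delta\bar\eta\lambda_iT}\le1/(4\delta\bar\eta T)\lesssim\delta$. ∎

*Propagation of errors.* Given the learned filters, let $D_t$ be the second-moment matrix of $\hat x_t-\check x_t$. Thus $D_0=0$. At stage $h$, put
$$\check z=(\check x_h+\theta,\ y_h+C\theta),\qquad\mathcal R(\Theta)=\mathbb E\big[(\Theta z-\Theta_h^*\check z)(\Theta z-\Theta_h^*\check z)^\top\big].$$
We have $x^+-\Theta_h^*\check z=x_{h+1}-\check x_{h+1}$, which is centered and independent of $(z,\check z)$. Therefore $J_h(\Theta)=\operatorname{Tr}\Sigma_{h+1}+\operatorname{Tr}\mathcal R(\Theta)$. For a minimizer $\tilde\Theta$, the normal equations give
$$\mathcal R(\Theta)=\mathcal R(\tilde\Theta)+(\Theta-\tilde\Theta)H_h(\Theta-\tilde\Theta)^\top.$$
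In particular, $\mathcal R(\tilde\Theta)\preceq\mathcal R(\Theta_h^*)=F_hD_hF_h^\top$. Also $D_{h+1}\preceq\mathcal R(\Theta^{(h)})$, because $\theta$ contributes only an independent centered term. Writing $\mathcal E_h=J_h-\min J_h$, we obtain
$$D_{h+1}\preceq F_hD_hF_h^\top+N_h,\qquad\operatorname{Tr}N_h=\mathcal E_h(\Theta^{(h)}),\qquad\mathcal E_h(\Theta_h^*)\lesssim\operatorname{Tr}D_h,\tag{D.3}$$
for some $N_h\succeq0$.

*Curvature.* The innovations $y_t-C\check x_t$ are independent and centered, with covariance at least $V$. Moreover, $\check x_{t+1}=A\check x_t+L_t(y_t-C\check x_t)$. For $h\ge n$, it follows that
$$\operatorname{Cov}(\check x_h+\theta)\succeq\Xi+\sum_{i<n}A^iL_{h-1-i}VL_{h-1-i}^\top(A^i)^\top.$$
By the hypothesis of the theorem, the right side has a positive definite limit as $h\to\infty$. The vector $\check z$ is a fixed invertible linear image of the independent pair $(\check x_h+\theta,\ y_h-C\check x_h)$. Hence there are constants $h_0$ and $\mu\in(0,1]$ with $\mathbb E[\check z\check z^\top]\succeq4\mu I$ for all $h\ge h_0$.

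Let $\mathcal G_h$ be the event that $\operatorname{Tr}D_t\le\mu$ for all $t\le h$. It is determined before stage $h$. We have $\mathbb E\|z-\check z\|^2=\operatorname{Tr}D_h$, and both $\mathbb E\|\check z\|^2$ and $\mathbb E\|x^+\|^2$ are $O(\psi_h)$. So on $\mathcal G_h$,
$$\operatorname{Tr}H_h\lesssim\psi_h,\qquad\min J_h\lesssim1,\qquad J_h(\Theta_0)\lesssim\psi_h,\qquad H_h\succeq\mu I\ \text{ if }h\ge h_0.$$

*Schedule.* Run stages $0,\dots,h_\epsilon$, where $\epsilon$ is small enough that $h_\epsilon>h_0$. For $h<h_0$, use part 2 of Lemma D.1 with $\delta=\epsilon$. For $h\ge h_0$, use part 1 with $\Psi$ and $\phi_0$ equal to constant multiples of $\psi_h$, and with
$$\delta_h=\epsilon^2(1+h_\epsilon-h)^2.$$
Since $h_\epsilon\lesssim\ell$, every $\delta_h$ is at most $\epsilon$ for small $\epsilon$, and $\log\phi_0\lesssim\ell$. The total number of calls is at most a constant times
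$$\epsilon^{-2}+\sum_{h=h_0}^{h_\epsilon}\psi_h\big(\ell+1/\delta_h\big)\lesssim\psi_{h_\epsilon}(\ell^2+\epsilon^{-2})\lesssim\mathsf T(\epsilon).$$

*Accuracy.* Put $\omega_t=\mathbb E[\mathbf 1_{\mathcal G_{t-1}}\operatorname{Tr}D_t]$, with $\omega_0=0$. For $h<h_0$, (D.3) and part 2 with $\Theta'=\Theta_h^*$ give $\omega_{h+1}\lesssim\omega_h+\epsilon$. As $h_0$ is a constant, $\omega_t\lesssim\epsilon$ for $t\le h_0$.

For $h_0\le t\le h_\epsilon$, iterate (D.3) and apply the last bound of Lemma 2.2. This gives
$$\omega_t\lesssim\epsilon\,\|F^{t-h_0}\|^2+\sum_{h=h_0}^{t-1}\|F^{t-1-h}\|^2\delta_h.$$
Thus $\omega_t\lesssim\epsilon$ for all $t\le h_\epsilon$. Markov's inequality then gives $\mathbb P(\mathcal G_{h_\epsilon}^c)\le\sum_t\omega_t/\mu\lesssim\epsilon\ell$.

At $t=h_\epsilon$, the same bound gives $\omega_{h_\epsilon}\lesssim\epsilon^2$. Indeed, $\|F^{h_\epsilon-h_0}\|^2\le\|F^{-h_0}\|^2\epsilon$ and $\sum_i(i+2)^2\|F^i\|^2<\infty$.

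Let $h=h_\epsilon$. On $\mathcal G_h$,
$$\mu\|\Theta^{(h)}-\Theta_h^*\|^2\le2\mathcal E_h(\Theta^{(h)})+2\mathcal E_h(\Theta_h^*).$$
Combining this with $\delta_h=\epsilon^2$, (D.3) and Lemma 2.2 yields $\mathbb E[\mathbf 1_{\mathcal G_h}\|\Theta^{(h)}-\Theta^*\|^2]\lesssim\epsilon^2$. So for small $\epsilon$, the error is $O(\epsilon)$ with probability at least $p$. Finally, replace $\epsilon$ by a small constant multiple of itself. By (2.1), this changes $\mathsf T(\epsilon)$ by a constant factor. ∎

### E. Proof of Proposition 4.4

Keep the stages $h<h_0$ of §D. Consider a later stage, on the event $\mathcal G_h$. For invertible $\Gamma$, evaluating the filters $(\Theta'\pm\tau U)\Gamma$ gives the oracle (3.1) for the regressor $z'=\Gamma z$. Its second-moment matrix is $H'=\Gamma H_h\Gamma^\top$. Start with $\Gamma$ equal to a constant multiple of $\psi_h^{-1/2}I$, chosen so that $H'\preceq I$ and $\lambda_{\min}(H')\gtrsim1/\psi_h$.

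While $H'\preceq I$, we can estimate $H'$ cheaply. Query at $\Theta'=Re_1e_i^\top$. The first row of $g/(2R)$ has mean
$$e_i^\top H'-R^{-1}e_1^\top\mathbb E[x^+z'^\top].$$
Let $R$ be a sufficiently large constant multiple of $\sqrt{\psi_h}$. Then the bias has norm at most $1/(20k)$, and the second moment is $O(1)$ by (D.1). Average $\lceil1/\epsilon\rceil$ answers for each $i$, stack the rows and symmetrize. By Chebyshev's inequality, the resulting matrix $\hat H$ satisfies $\|\hat H-H'\|\le1/10$ with probability $1-O(\epsilon)$.

Replace $\Gamma$ by $(\hat H+I/5)^{-1/2}\Gamma$, and declare failure if this is undefined. Write $\lambda=\lambda_{\min}(H')$. When the estimate is accurate,
$$H'\preceq\hat H+I/5\preceq(1+0.3/\lambda)H'.$$
So the new $H'$ is at most $I$, and its least eigenvalue is at least $\lambda/(\lambda+0.3)\ge\min(2\lambda,2/5)$. After $O(\ell)$ rounds, $\frac25I\preceq H'\preceq I$. Over all stages, these rounds use $O(\ell^2/\epsilon)$ calls and fail with probability $O(\epsilon\ell^2)$.

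Now run part 1 of Lemma D.1 in the new coordinates, with $\Psi=k$. The excess objective does not depend on the coordinates, so accuracy $\delta_h$ takes $O(\ell+1/\delta_h)$ calls. The accuracy argument of §D applies unchanged once $\mathcal G_h$ also requires that all estimates $\hat H$ up to stage $h$ are accurate. The total number of calls is
$$O\Big(\epsilon^{-2}+\ell^2/\epsilon+\sum_{h=h_0}^{h_\epsilon}(\ell+1/\delta_h)\Big)=O(\epsilon^{-2}).\qquad∎$$
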